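# Finding Mixed Nash Equilibria in the Memory of a Few Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to find a mixed Nash equilibrium (NE) of a Generative Adversarial Network (GAN), or of any bounded zero-sum game whose strategies are $b$-bit strings. At fixed accuracy, known methods use at least order $b^2$ bits, the size of $b$ networks. We give a deterministic algorithm that finds an $\varepsilon$-NE with $(b/\varepsilon)^{1+o(1)}$ bits. Thus $N\times N$ zero-sum games can be solved to any fixed accuracy in space $\log^{1+o(1)}N$. With a read-only random table that is independent of the game, $O(b/\varepsilon^2)$ bits suffice: for fixed $\varepsilon$, the size of a constant number of networks. We also determine how much memory a fast method needs. Given an exact Gibbs sampler, $O(b/\varepsilon^2)$ calls suffice with $O(b^2/\varepsilon^2)$ bits, while exponentially many calls are necessary with a small constant fraction of that memory.

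## 1 Introduction

Training a GAN is a zero-sum game between two networks. The game may have no pure equilibrium, but it has a mixed one, in which each player uses a distribution over networks [3]. Hsieh, Liu and Cevher [15] proposed to find this equilibrium with entropic prox methods, and reduced each iteration to sampling from a Gibbs distribution.

Their reduction has a cost that they identify as its main practical obstacle: each Gibbs distribution depends on all earlier samples, so the whole history must be stored. They therefore replace each distribution by a single averaged network. This heuristic uses the memory of a constant number of networks, but has no convergence guarantee.

It is not clear that any correct method can be so small. If a network occupies $b$ bits, an approximate equilibrium may have to mix $\Omega(b)$ networks [2], so even listing its support takes $\Omega(b^2)$ bits.

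We make the following contributions.

1. We give a deterministic algorithm that finds an $\varepsilon$-NE of any bounded zero-sum game with $(b/\varepsilon)^{1+o(1)}$ bits of memory (**Theorem 1**). It prints the equilibrium one network at a time and never holds it.

2. We reduce the memory to $O(b/\varepsilon^2)$ bits when a read-only random table is available (**Theorem 2**). A single table works for all games of a given size. For fixed $\varepsilon$, this memory is optimal up to a constant factor.

3. We prove that $\Theta(b^2/\varepsilon^2)$ bits is the memory threshold for *fast* algorithms with an exact sampler (**Theorem 3**). In the worst case, storing the history is therefore optimal up to a constant factor. Our first two algorithms take exponential time, and this theorem shows that a sampler cannot remove that cost.

**Related Work:** Games have $\varepsilon$-NE with support $O(b/\varepsilon^2)$ [2, 18]. Enumerating these supports uses $O(b^2/\varepsilon^2)$ bits, and so does the sampling method of Grigoriadis and Khachiyan [14]. Recomputing the $O(b/\varepsilon)$ iterates of Mirror-Prox [23] on demand keeps one strategy per iteration, or about $b^2/\varepsilon$ bits. We know of no earlier $o(b^2)$ bound at small constant accuracy. Succinct games are studied in [11], and small-space linear programming with preprocessing in [16].

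Much of the work following [15] concerns mean-field dynamics [10, 17, 19]. These evolve entire distributions or large particle systems, and their simplest version can oscillate forever [22].

Memory lower bounds are known for learning [25], convex optimization [20] and prediction with experts [24]. The bound of [24] uses games, but concerns a learner whose state determines its current mixed strategy. Ours allows the output to depend on the entire transcript.

We use several existing ideas. Linear convergence of prox steps to the logit equilibrium [21] was shown by Cen, Wei and Chi [6]. Independent subsampling of games with bounded-density strategies appears in [9]. Making a subroutine's answer insensitive to its seed is in the spirit of Saks and Zhou [26]. Theorem 2 uses the link between imitation and replicator dynamics [27], Adleman's union bound [1], and the register technique of Cook and Mertz [7], with digit packing and merging of levels as in Goldreich [12, 13]. We prove the versions that we need.

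**Notation:** Logarithms are natural unless a base is shown. We write $\langle p,h\rangle=\sum_z p(z)h(z)$, $u$ for a uniform distribution, $\mathrm{KL}(p,q)=\langle p,\log(p/q)\rangle$, and $\sigma(g)=e^g/\sum_z e^{g(z)}$. Throughout, $\varepsilon\in\{1/2,1/4,\dots\}$. Implicit constants are absolute unless stated otherwise.

## 2 Problem Formulation

### 2.1 Preliminary: Mixed Strategies and Symmetrization

Let $\Theta=\mathcal W=\{0,1\}^b$ and $N=2^b$. A game is an arbitrary function $F:\Theta\times\mathcal W\to[0,1]$, which the generator $\theta$ minimizes and the discriminator $w$ maximizes. For a Wasserstein GAN with bounded discriminators, $F$ is a rescaling of
$$\mathbb E_{X\sim\mathbb P_{\rm real}}f_w(X)-\mathbb E_{X\sim\mathbb P_\theta}f_w(X).$$
Extend $F$ bilinearly to distributions. The pair $(\nu,\mu)$ is an **$\varepsilon$-NE** if
$$\operatorname{gap}(\nu,\mu):=\max_wF(\nu,w)-\min_\theta F(\theta,\mu)\le\varepsilon .$$

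We use the classical symmetrization [5]. On $\mathcal Z=\Theta\times\mathcal W$, put
$$B\big((\theta,w),(\theta',w')\big)=F(\theta',w)-F(\theta,w').$$
Then $B^\top=-B$, and all entries of $B$ lie in $[-1,1]$. We call any matrix with these two properties a *skew game*. If $p$ has marginals $(\nu,\mu)$, then $\operatorname{gap}(\nu,\mu)=\max_z(Bp)(z)$.

The rates in [15] depend on the relative entropy of the comparator with respect to the initial distribution. To retain this dependence, define
$$\operatorname{gap}_D(p)=\max\{\langle q,Bp\rangle:\mathrm{KL}(q,u)\le D\}.$$
For $D=2b$, this is the full gap.

*Remark.* Suppose that a payoff on $[0,1]^d\times[0,1]^d$ is $L$-Lipschitz in each argument for the sup norm, with $L\ge1$. An $\varepsilon$-NE on a grid with $b=d\lceil\log_2(L/\varepsilon)\rceil$ is then a $3\varepsilon$-NE of the continuous game.

### 2.2 Memory-Bounded Training

An algorithm is a Turing machine that can request leading binary digits of $F(\theta,w)$ and has a write-only output tape. Its **memory** counts every work bit, including queries, counters and the recursion stack. If a program evaluates $F$, the workspace of one evaluation is added once.

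The output is a list of pairs $(\theta,w)$, representing the uniform distribution on the list. Our algorithms can produce any requested entry within the same memory, so they can also draw samples from the equilibrium.

The heuristic of [15] raises two questions:

> *Can a mixed NE be found in the memory of a constant number of networks? Can it be found quickly in that memory, if sampling is easy?*

Section 3 answers the first question positively, and Section 4 answers the second negatively.

## 3 Prox Methods in Small Memory

### 3.1 Preparation: The Proximal Point

For a skew game $B$, a positive distribution $\pi$ and $\beta>0$, let $\operatorname{Prox}_\beta(\pi)$ be the unique distribution satisfying
$$p\propto\pi\,e^{\beta Bp}.$$
Appendix A proves existence, uniqueness and the following three properties.

- **Accuracy.** The distribution $\operatorname{Prox}_\beta(u)$ has $\operatorname{gap}_D\le D/\beta$.
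- **Subsampling.** A step of size $\beta$ can be computed to accuracy $\delta$ on a pool of $e^{O(\beta)}/\delta^4$ strategies. The pool need only be 3-wise independent, so a short seed describes it.
- **Splitting.** A step of size $\beta$ can be computed from about $r$ steps of size $\beta/r$, up to a logarithmic factor.

We alternate subsampling and splitting. Smaller steps use smaller pools, and members of smaller pools have shorter names. Thus most levels of the recursion store a short name instead of a network.

Each subproblem is solved to convergence. An arbitrary approximate equilibrium of a pool could overfit that pool. The proximal point is stable, which is why so little independence suffices.

### 3.2 A Recursive Prox Method and Its Memory Bound

For an integer $1\le D\le 2b$, set $\beta=8D/\varepsilon$ and $J=\lceil\sqrt{\log\beta/\log\log\beta}\,\rceil$. Let $r$ be the least power of two with $r^J\ge2\beta$, and define
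$$\beta_j=\frac{r^j}{2},\qquad \delta_J=\frac{\varepsilon}{8\beta_J},\qquad \delta_{j-1}=\frac{\delta_j}{16\beta_J^2},\qquad M_j=2^{18\beta_j}\Big(\frac{16}{\delta_j}\Big)^4 .$$
Finally, put $\lambda=\log_2(1/\delta_0)$ and $k=2r\lambda$.

Algorithm 1 estimates $\big(B\operatorname{Prox}_{\beta_j}(\sigma(g))\big)(z)$. It stores no vector, matrix or pool: every entry is recomputed when needed.

**Algorithm 1: $\mathrm{Value}_j(B,g;z)$**

1. Take a prime $P>M_j$ and a map $\psi$ that sends a uniform element of $\mathbb F_P$ to an approximate sample from $\sigma(g)$ (Lemma 7, with $\rho=\delta_j/4$).
2. For each seed $c\in\mathbb F_P^3$, define $z_i=\psi(c_0+c_1i+c_2i^2)$ for $i\in[M_j]$, and $B'(i,i')=B(z_i,z_{i'})$.
3. On $[M_j]$, define $g_0=0$ and, for $0\le t<k$,
$$g_{t+1}(i)=\begin{cases}\frac12\big(B'\sigma(g_t)\big)(i),&j=0,\\[2pt](1-\frac1r)g_t(i)+\beta_{j-1}\mathrm{Value}_{j-1}\big(B',(1-\frac1r)g_t;i\big),&j\ge1.\end{cases}$$
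4. Return the average over all seeds of $\sum_i\sigma(g_k)(i)\,B(z,z_i)$.

**Theorem 1 (Nearly Linear Memory).** *There is a deterministic algorithm that, for every game, outputs a distribution $p$ with $\operatorname{gap}_D(p)\le\varepsilon$ using*
$$O(b)+\beta\exp\Big(O\big(\sqrt{\log\beta\,\log\log\beta}\big)\Big)=O(b)+(D/\varepsilon)^{1+o(1)}$$
*bits of memory. In particular, an $\varepsilon$-NE of an $N\times N$ game can be computed in deterministic space $(\varepsilon^{-1}\log N)^{1+o(1)}$.*

Here $o(1)$ refers to $D/\varepsilon\to\infty$. Storing the history costs the size of a network *times* the number of iterations. Theorem 1 essentially replaces this product by a sum, with the $D/\varepsilon$ iteration count of Mirror-Prox. The proof is in Appendix B.

### 3.3 Mirror Descent as a Knockout Tournament

To remove the factor $b^{o(1)}$, we represent a sample from the $t$-th iterate of multiplicative weights as the winner of a tournament of height $t$.

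Let $\eta=\varepsilon/4$ and $T=32b/\varepsilon^2$. A *random bracket* of height $t$ is a complete binary tree with independent labels. Each leaf carries a uniform element of $\mathcal Z$. Each internal node carries a threshold $\tau$, uniform among the multiples of $\varepsilon^2/32$ in $[0,1)$.

**Algorithm 2: Tournament Mirror Descent**

*Read-only table:* $R=N^2\log_2(32/\varepsilon)$ independent brackets of each height $0,\dots,T-1$.

1. Round payoffs down to multiples of $\varepsilon/4$.
2. At a node whose left and right children have winners $z$ and $z'$, let $z$ win if $\tau<(1+\eta B(z,z'))/2$. Otherwise let $z'$ win.
3. Output the winner of every bracket, computed by Lemma 8.

Depth-first evaluation of a bracket would hold one contestant per level. Lemma 8 instead superposes the contestants in three registers, and spends $O(1)$ further bits per level on average.

**Theorem 2 (Linear Memory).** *With probability at least $1-2^{-N^2}$ over the table, Algorithm 2 outputs an $\varepsilon$-NE for every game simultaneously. It uses $O(b/\varepsilon^2)$ bits of memory, including pointers into the table. Its running time and the length of the table are $2^{O(b/\varepsilon^2)}$.*

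For fixed $\varepsilon$, zero-sum matrix games are thus solvable in logarithmic space and polynomial time with polynomial advice, and a random string serves as the advice. The memory is optimal in $b$, since a single query occupies $2b$ bits. The proof is in Appendix C.

## 4 From Theory to Practice: The Memory That Speed Requires

The premise of [15] is that sampling one network against a given collection of opponents is feasible. We now grant an ideal form of this premise.

A **sampling query of width $m$** for the discriminator specifies generators $\theta_1,\dots,\theta_m$ and an arbitrary real function $\varphi$. These define the score
$$h(w)=\varphi\big(w,F(\theta_1,w),\dots,F(\theta_m,w)\big).$$
At the algorithm's choice, the answer is either a fresh exact sample from $\sigma(h)$ or the lexicographically first maximizer of $h$. Queries for the generator are defined symmetrically. This covers Gibbs sampling with any prior and temperature, best responses, and perturbed best responses.

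A **sampling algorithm with memory $S$** makes one sampling query or one exact payoff query per step, and keeps $S$ bits between steps. It has unlimited computation within a step, a free step counter, and a free read-only random string. The opponents in a query may be any function of its state, counter and random string, so their list need not fit in memory.

The output $(\nu,\mu)$ may depend on the random string and on *all* answers received. We say that the algorithm has **accuracy $\varepsilon$** if $\operatorname{gap}(\mathbb E\nu,\mathbb E\mu)\le\varepsilon$ for every game. By convexity, this is weaker than requiring expected gap at most $\varepsilon$.

**Theorem 3 (Memory Threshold).** *Let $b$ be sufficiently large and $2^{-b/20}\le\varepsilon\le1/16$.*

1. *Accuracy $\varepsilon$ is achievable with $O(b^2/\varepsilon^2)$ bits and $O(b/\varepsilon^2)$ queries of width $O(b/\varepsilon^2)$.*
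2. *Accuracy $\varepsilon$ is not achievable with at most $b^2/(3000\,\varepsilon^2)$ bits and at most $2^{b/8}$ queries of width at most $2^{b/8}$.*

Part 1 is the known method of storing every sample [14, 15], and part 2 is new. Both are proved in Appendix D.

Fix $\varepsilon\le1/16$ and allow width $2^{b/8}$. By Theorems 2 and 3, there are constants $c,C>0$ for which the optimal number of queries is as follows. The constants in the exponent may depend on $\varepsilon$.

| Memory $S$ | Number of queries |
|---|---|
| $Cb/\varepsilon^2\le S\le cb^2/\varepsilon^2$ | $2^{\Theta(b)}$ |
| $S\ge Cb^2/\varepsilon^2$ | $O(b/\varepsilon^2)$ |

*Remark.* The lower bound allows any encoding of the history, including averaged parameters. It is a worst-case statement about payoff functions. It does not cover methods that exploit a particular architecture, or oracles whose scores can call another sampler for free.

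## 5 Conclusions

A mixed NE can be found in far less memory than is needed to list its support. At fixed accuracy, $b^{1+o(1)}$ bits suffice deterministically, and $O(b)$ bits suffice with a table independent of the game. A fast general method based on sampling needs as much memory as the stored history, up to a constant factor.

It remains open whether the table can be removed without the factor $b^{o(1)}$. That would place approximate zero-sum games in uniform logarithmic space.

## References

[1] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

[3] S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.

[4] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method. *Theory of Computing*, 2012.

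[5] G. W. Brown, J. von Neumann. Solutions of games by differential equations. *Contributions to the Theory of Games I*, 1950.

[6] S. Cen, Y. Wei, Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. NeurIPS, 2021.

[7] J. Cook, I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. STOC, 2024.

[8] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[9] C. Daskalakis, N. Golowich, N. Haghtalab, A. Shetty. Smooth Nash equilibria: algorithms and complexity. arXiv:2309.12226.

[10] C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, J. Bruna. A mean-field analysis of two-player zero-sum games. NeurIPS, 2020.

[11] L. Fortnow, R. Impagliazzo, V. Kabanets, C. Umans. On the complexity of succinct zero-sum games. *Computational Complexity*, 2008.

[12] O. Goldreich. On the Cook–Mertz tree evaluation procedure. In *Computational Complexity and Local Algorithms*, 2025.

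[13] O. Goldreich. Solving tree evaluation in $o(\log n\cdot\log\log n)$ space. Same volume.

[14] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.*, 1995.

[15] Y.-P. Hsieh, C. Liu, V. Cevher. Finding mixed Nash equilibria of generative adversarial networks. arXiv:1811.02002.

[16] Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. ITCS, 2016.

[17] J. Kim, K. Yamamoto, K. Oko, Z. Yang, T. Suzuki. Symmetric mean-field Langevin dynamics for distributional minimax problems. ICLR, 2024.

[18] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.

[19] Y. Lu. Two-scale gradient descent ascent dynamics finds mixed Nash equilibria of continuous games. ICML, 2023.

[20] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

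[21] R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

[22] J.-C. Mourrat, L. Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

[23] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. *SIAM J. Optim.*, 2004.

[24] B. Peng, F. Zhang. Online prediction in sub-linear space. arXiv:2207.07974.

[25] R. Raz. Fast learning requires good memory. FOCS, 2016.

[26] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 1999.

[27] K. Schlag. Why imitate, and if so, how? *J. Econ. Theory*, 1998.

## A Properties of the Proximal Point

In this appendix, $B$ is any finite skew game and $\beta>0$ is arbitrary. We repeatedly use $\langle v,Bv\rangle=0$, the bound $\|Bv\|_\infty\le\|v\|_1$, and Pinsker's inequality $\mathrm{KL}(p,q)\ge\frac12\|p-q\|_1^2$ [8].

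**Lemma 4 (Stability and Accuracy).** *The point $p=\operatorname{Prox}_\beta(\pi)$ exists and is unique. Moreover:*

1. *If $q\propto\pi\exp(\beta Bq+h)$, then $\|q-p\|_1^2\le\langle q-p,h\rangle$. In particular, $\|q-p\|_1\le\|h\|_\infty$.*
2. *For all $g,g'$, we have $\|\sigma(g)-\sigma(g')\|_1\le\|g-g'\|_\infty$.*
3. *For every distribution $q$, we have $\langle q,Bp\rangle\le\mathrm{KL}(q,\pi)/\beta$.*

*Proof.* Brouwer's theorem gives a solution $p$. For $q$ as in item 1,
$$\|q-p\|_1^2\le\langle q-p,\log(q/p)\rangle=\langle q-p,\beta B(q-p)+h\rangle=\langle q-p,h\rangle .$$
Taking $h=0$ gives uniqueness, and taking $B=0$ gives item 2.

Write $\log(p/\pi)=\beta Bp+c$ for a constant $c$. Pairing with $p$ gives $c=\mathrm{KL}(p,\pi)\ge0$. Hence
$$\beta\langle q,Bp\rangle\le\langle q,\log(p/\pi)\rangle=\mathrm{KL}(q,\pi)-\mathrm{KL}(q,p),$$
which proves item 3. ∎

**Lemma 5 (Subsampling).** *Let $p=\operatorname{Prox}_\beta(\pi)$, and let $z_1,\dots,z_M$ be 3-wise independent with law $\pi$. Let $q=\operatorname{Prox}_\beta(u)$ in the skew game $B'(i,i')=B(z_i,z_{i'})$ on $[M]$. Then, for every fixed $z$,*
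$$\mathbb E\Big|\sum_iq(i)B(z,z_i)-(Bp)(z)\Big|\le3e^{3\beta}M^{-1/4}.$$

*Proof.* Put $a=e^{\beta Bp}$, so that $e^{-\beta}\le a\le e^\beta$. Let $\tilde q(i)\propto a(z_i)$, and define
$$\Delta(z):=\sum_i\tilde q(i)B(z,z_i)-(Bp)(z)=\frac{\sum_ia(z_i)\big(B(z,z_i)-(Bp)(z)\big)}{\sum_ia(z_i)}.$$
Since $\pi a\propto p$, each term in the numerator has mean zero. The terms are pairwise independent and bounded in absolute value by $2e^\beta$. The denominator is at least $Me^{-\beta}$. Therefore
$$\mathbb E\,\Delta(z)^2\le4e^{4\beta}/M.$$

The same bound holds for $\mathbb E\,\Delta(z_l)^2$, for each $l\in[M]$. Indeed, conditionally on $z_l$, the term $i=l$ is a constant of absolute value at most $2e^\beta$. The other terms are still centered and pairwise independent, so all cross terms vanish.

Now $\tilde q(i)\propto\exp\big(\beta(B'\tilde q)(i)-\beta\Delta(z_i)\big)$. Both $q(i)$ and $\tilde q(i)$ lie in $[0,e^{2\beta}/M]$. Lemma 4(1), applied to $B'$, gives
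$$\mathbb E\|q-\tilde q\|_1^2\le\frac{\beta e^{2\beta}}M\sum_i\mathbb E|\Delta(z_i)|\le\frac{2\beta e^{4\beta}}{\sqrt M}.$$
The expectation in the lemma is thus at most
$$\mathbb E|\Delta(z)|+\mathbb E\|q-\tilde q\|_1\le 2e^{2\beta}M^{-1/2}+\sqrt{2\beta}\,e^{2\beta}M^{-1/4}.$$
The claim follows from $\sqrt{2\beta}\le e^\beta$. ∎

**Lemma 6 (Splitting).** *Let $\alpha\in(0,1)$, $\eta=\alpha\beta$ and $p=\operatorname{Prox}_\beta(u)$. Suppose that $g_0=0$ and $g_{t+1}=(1-\alpha)g_t+\eta f_t$, where*
$$\big\|f_t-B\operatorname{Prox}_\eta\big(\sigma((1-\alpha)g_t)\big)\big\|_\infty\le\gamma .$$
*Then*
$$\|\sigma(g_k)-p\|_1^2\le4\beta e^{-\alpha k}+\beta^2(1+\eta)^2\gamma^2 .$$

*Proof.* Write $q_t=\sigma(g_t)$ and $q=q_{t+1}$, and let $q'$ be the proximal point in the hypothesis. Since $q'=\sigma((1-\alpha)g_t+\eta Bq')$, Lemma 4(2) gives $\|q-q'\|_1\le\eta\gamma$. Hence $f_t=Bq+h$ with $\|h\|_\infty\le\gamma':=(1+\eta)\gamma$.

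Up to an additive constant, $\alpha\log p=\eta Bp$. Therefore
$$\log(q/p)=(1-\alpha)\log(q_t/p)+\eta B(q-p)+\eta h+\text{const}.$$
Pair this identity with $q-p$, and use
$$\langle q-p,\log(q_t/p)\rangle=\mathrm{KL}(q,p)-\mathrm{KL}(q,q_t)+\mathrm{KL}(p,q_t).$$
We obtain
$$\begin{aligned}\mathrm{KL}(p,q)&\le(1-\alpha)\mathrm{KL}(p,q_t)-\alpha\,\mathrm{KL}(q,p)+\eta\gamma'\|q-p\|_1\\&\le(1-\alpha)\mathrm{KL}(p,q_t)+\frac{\eta^2\gamma'^2}{2\alpha},\end{aligned}$$
where the second line uses Pinsker's inequality and maximizes over $\|q-p\|_1$.

Since $\mathrm{KL}(p,u)\le2\beta$, iteration gives $\mathrm{KL}(p,q_k)\le2\beta e^{-\alpha k}+\beta^2\gamma'^2/2$. Apply Pinsker's inequality once more. ∎

## B Proof of the Memory Bound for the Recursive Prox Method

### B.1 A Note on Finite Precision

Round $F$ down to multiples of $\varepsilon/4$. This changes each entry of $B$, and hence each gap, by at most $\varepsilon/4$. We work with the rounded game here and in Appendix C.

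For $|x|\le G$, Taylor's series computes $e^x$ to absolute error $2^{-\ell}$ with $O(G+\ell)$ bits of memory. This yields the following sampler.

**Lemma 7.** *Let $g:\{0,1\}^a\to[-G,G]$ be given by an oracle, and let $M\ge2$ and $\rho\in(0,1)$. With $O(a+G+\log(M/\rho))$ bits, one can find a prime $P>M$ and evaluate a map $\psi:\{0,\dots,P-1\}\to\{0,1\}^a$ with the following property. The image $\hat\pi$ of the uniform distribution under $\psi$ satisfies $\|\log(\hat\pi/\sigma(g))\|_\infty\le\rho$.*

*Proof.* Choose a power of two $K\ge8e^G/\rho$, and a prime $P>\max\{M,\,8\cdot2^ae^{2G}/\rho\}$. Both can be taken to have the stated number of bits, and $P$ can be found by trial division.

Use a fixed procedure to compute integers $n(z)$ with $|n(z)-Ke^{g(z)}|\le1$. Partition $[0,1)$ into consecutive half-open intervals of lengths $n(z)/\sum_{z'}n(z')$. Let $\psi(s)$ be the $z$ whose interval contains $s/P$. Two passes with running sums evaluate $\psi$.

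Each $n(z)$ has relative error at most $\rho/8$. Also, $\hat\pi(z)$ differs from the length of its interval by at most $1/P\le\rho\,\sigma(g)(z)/8$. Hence
$$\hat\pi(z)/\sigma(g)(z)\in[1-\rho/2,\,1+\rho/2]\subset[e^{-\rho},e^\rho].\qquad∎$$

Algorithm 1 uses the following rounding rules.

- If $j\ge1$, then $g_{t+1}(i)$ is rounded toward zero to a multiple of $\delta_{j-1}/2$.
- If $j=0$, then $g_{t+1}(i)$ is computed to error $\delta_0/16$.
- The returned value is computed to error $\delta_j/4$ and clipped to $[-1,1]$.

By induction on $t$, we have $|g_t|\le\beta_j$ if $j\ge1$, and $|g_t|\le1$ if $j=0$. All these values therefore have $O(\lambda)$ bits. The rules are deterministic, so a recomputed entry always has the same value.

### B.2 Accuracy

We prove by induction on $j$ that, for every skew game $B$ and all $g$ and $z$,
$$\big|\mathrm{Value}_j(B,g;z)-\big(B\operatorname{Prox}_{\beta_j}(\sigma(g))\big)(z)\big|\le\delta_j.\tag{1}$$

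**Step 1: The inner iteration.** Fix a seed, and let $q=\operatorname{Prox}_{\beta_j}(u)$ in the game $B'$. We claim that $\|\sigma(g_k)-q\|_1\le\delta_j/4$.

For $j=0$, we have $q=\sigma(B'q/2)$, so Lemma 4(2) gives
$$\|\sigma(g_{t+1})-q\|_1\le\tfrac12\|\sigma(g_t)-q\|_1+\delta_0/16 .$$
Since $k\ge\lambda+4$, the final error is at most $2^{1-k}+\delta_0/8\le\delta_0/4$.

For $j\ge1$, apply Lemma 6 with $\alpha=1/r$ and $\eta=\beta_{j-1}\ge1/2$. The induction hypothesis and the rounding rule allow $\gamma=2\delta_{j-1}$. Since $1+\eta\le\beta_J$,
$$\beta_j(1+\eta)\gamma\le2\beta_J^2\delta_{j-1}=\delta_j/8.$$
Moreover, $4\beta_je^{-k/r}\le4\beta_J\delta_0^2\le\delta_j^2/64$. The claim follows.

**Step 2: Averaging over seeds.** The values of a uniform polynomial of degree at most two at distinct points of $\mathbb F_P$ are 3-wise independent and uniform. So the pool is 3-wise independent with law $\hat\pi$. By Lemma 5, the average over seeds of $\sum_iq(i)B(z,z_i)$ differs from $(B\operatorname{Prox}_{\beta_j}(\hat\pi))(z)$ by at most
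$$3e^{3\beta_j}M_j^{-1/4}\le\delta_j/4 .$$

**Step 3: The remaining errors.** By Lemmas 7 and 4(1),
$$\|\operatorname{Prox}_{\beta_j}(\hat\pi)-\operatorname{Prox}_{\beta_j}(\sigma(g))\|_1\le\delta_j/4.$$
Rounding the answer costs another $\delta_j/4$. Adding the four errors proves (1).

### B.3 Memory

Consider a call $\mathrm{Value}_j(B,g;z)$ on $a$-bit strategies with $|g|\le G$. We divide its memory into two parts.

The *outer part* holds $z$, the prime, the seed, a constant number of indices and running sums, two pool members, and the workspace of Lemma 7. It takes $O(a+G+\beta_j+\lambda)$ bits. It performs line 4, and it answers each request for an entry of $B'$ by calling $g$ and $B$, one call at a time.

The *inner part* computes an entry of $g_k$, treating $B'$ as an oracle. Let $s_j$ bound its memory, and put $s_{-1}=0$.

For $j\ge1$, an evaluation of $g_{t+1}(i)$ holds $i$, the value $g_t(i)$, and one call to $\mathrm{Value}_{j-1}$. That call has $a=\log_2M_j=O(\beta_j+\lambda)$ and $G\le\beta_j$. The evaluation therefore occupies $O(\beta_j+\lambda)+s_{j-1}$ bits, apart from its calls to $g_t$ and $B'$. For $j=0$, the same bound holds by direct summation.

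At most one of these calls is pending at any time. Thus at most one evaluation of each of $g_1,\dots,g_k$ is active, and
$$s_j\le k\,(C\lambda\beta_j+s_{j-1})$$
for an absolute constant $C$. Since $k=2r\lambda$ and $r^{J-j}\beta_j=\beta_J$,
$$s_J\le C\lambda\sum_{j=0}^Jk^{J-j+1}\beta_j\le C\,r\beta_J(2\lambda)^{J+2}.$$
The definitions give $r\le2(2\beta)^{1/J}$, $\beta\le\beta_J\le2^J\beta$ and $\lambda=O(\log^2\beta)$. Hence
$$s_J\le\beta\exp\Big(O\Big(\frac{\log\beta}J+J\log\log\beta\Big)\Big)=\beta\exp\Big(O\big(\sqrt{\log\beta\,\log\log\beta}\big)\Big).\tag{2}$$

### B.4 Producing the Equilibrium

Return to the symmetrized game on $\mathcal Z$. Let $p^\star=\operatorname{Prox}_{\beta_J}(u)=\sigma(\beta_JBp^\star)$, and put $g(z)=\beta_J\mathrm{Value}_J(B,0;z)$. By (1) and Lemma 4(2),
$$\|\sigma(g)-p^\star\|_1\le\beta_J\delta_J=\varepsilon/8.$$

Apply Lemma 7 to $g$ with $\rho=\varepsilon/8$ and $M=2$, and output $\psi(0),\dots,\psi(P-1)$. By Lemma 4(2), the uniform distribution $p$ on this list satisfies $\|p-p^\star\|_1\le\varepsilon/4$. Lemma 4(3) then gives
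$$\operatorname{gap}_D(p)\le D/\beta_J+\varepsilon/4\le3\varepsilon/8 .$$
Undoing the rounding of $F$ adds at most $\varepsilon/4$. The total memory is $O(b+\beta_J+\lambda)+s_J$, so (2) proves Theorem 1. ∎

## C Proof of the Memory Bound for Tournament Mirror Descent

### C.1 Accuracy

Let $p_t$ be the law of the winner of a random bracket of height $t$. The number $(1+\eta B(z,z'))/2$ is a multiple of $\varepsilon^2/32$, so it is exactly the probability that the left contestant $z$ beats $z'$.

The two subtrees are independent. Adding the probabilities that $z$ wins from the left and from the right, and using skew-symmetry, we get
$$p_{t+1}(z)=p_t(z)\big(1+\eta(Bp_t)(z)\big).$$
This is the linear multiplicative weights update [4]. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$0\ge\log p_T(z)\ge-2b\log2+\eta\sum_{t<T}(Bp_t)(z)-\eta^2T .$$
Thus $\bar p=\frac1T\sum_{t<T}p_t$ satisfies $(B\bar p)(z)\le2b/(\eta T)+\eta=\varepsilon/2$ for every $z$.

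Let $\hat p$ be the empirical distribution of the $RT$ independent winners. For a fixed rounded game and a fixed $z$, Hoeffding's inequality gives
$$\Pr\big[(B\hat p)(z)>3\varepsilon/4\big]\le e^{-RT\varepsilon^2/32}\le2^{-R}.$$
There are at most $(8/\varepsilon)^{N^2}$ rounded games, and $N^2$ choices of $z$. The probability that any of them fails is at most $N^24^{-N^2}\le2^{-N^2}$. Outside this event, the output has gap at most $\varepsilon$ in every original game.

### C.2 Evaluating a Tournament

**Lemma 8.** *Let $T\ge16$, and consider a knockout tournament on a complete binary tree of height at most $T$. Name each contestant by its leaf address, padded to $T$ bits. Given an oracle $m(x,y)\in\{0,1\}$ telling whether $x$ beats $y$, the winner can be found deterministically with $O(T)$ bits.*

*Proof.* Extend $m$ by zero to pairs that are not distinct valid names.

**Step 1: A shallow formula.** Put $h=\lfloor\frac12\log_2T\rfloor$. For an internal node $v$, consider its descendants $h$ levels below, or its leaves if these are closer. Let $x_1,\dots,x_n$ be their winners from left to right, so that $n\le\sqrt T$.

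The results $m(x_i,x_j)$ for $i<j$ fit in a $T$-bit string $y_v$. This string determines the index $\operatorname{sel}(y_v)$ of the winner $x_v$ at $v$, and that index is computable with $O(T)$ bits. For distinct unit vectors $e_{ij}$,
$$y_v=\sum_{i<j}m(x_i,x_j)\,e_{ij},\qquad x_v=\sum_i\mathbf 1[\operatorname{sel}(y_v)=i]\,x_i .$$

Unfolding these identities gives a formula for the overall winner, of depth at most $4\lceil T/h\rceil=O(T/\log T)$. All its values are $T$-bit strings, and it has three kinds of gates:

- constants;
- sums of at most $T$ strings with disjoint supports;
- binary gates $\Gamma(x,y)$, computable with $O(T)$ bits and the oracle.

**Step 2: Polynomial extensions.** Choose a prime $P$ with $4T^2<P<8T^2$. Put $\ell=\lceil\log_2T\rceil$ and $L=\lceil T/\ell\rceil$. Encode a string $x$ as the vector $[x]\in\mathbb F_P^L$ of its digits in base $2^\ell$. A vector in $\mathbb F_P^L$ occupies $O(T)$ bits, and the encoding is additive on strings with disjoint supports.

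For a binary gate $\Gamma$, define
$$\widehat\Gamma(U,V)=\sum_{x,y\in\{0,1\}^T}[\Gamma(x,y)]\,\Lambda_x(U)\Lambda_y(V),\qquad \Lambda_x(U)=\prod_{i=1}^L\ \prod_{\substack{0\le a<2^\ell\\a\ne[x]_i}}\frac{U_i-a}{[x]_i-a}.$$
Then $\widehat\Gamma([x],[y])=[\Gamma(x,y)]$. Direct summation evaluates $\widehat\Gamma$ with $O(T)$ scratch bits. Its total degree is at most $2L(2^\ell-1)<P-1$.

In $\mathbb F_P$, the sum $\sum_{c\ne0}c^d$ equals $-1$ for $d=0$, and vanishes for $0<d<P-1$. Hence, for all $U,V\in\mathbb F_P^L$,
$$[\Gamma(x,y)]=-\sum_{c\ne0}\widehat\Gamma\big(cU+[x],\,cV+[y]\big).\tag{3}$$

**Step 3: Three registers.** Following Cook and Mertz [7], keep three global registers in $\mathbb F_P^L$. We define a recursive procedure that adds $s\in\{\pm1\}$ times the encoded value of a gate to a chosen target register. It leaves the other two registers unchanged, whatever their initial contents.

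For a constant, it adds directly. For a sum, it calls itself on each summand. For a binary gate, let $U,V$ be the other two registers. For each $c\in\mathbb F_P\setminus\{0\}$, it does the following:

1. Multiply $U$ and $V$ by $c$.
2. Recursively add the first input to $U$ and the second input to $V$.
3. Subtract $s\,\widehat\Gamma(U,V)$ from the target.
4. Recursively subtract the two inputs from $U$ and $V$, then divide both registers by $c$.

Correctness follows from (3) by induction on the depth. Starting from zero registers, a call at the root yields the winner.

A stack frame holds $c$, a child index, the target, the sign and a program counter, which take $O(\log T)$ bits. The whole stack therefore takes $O(T)$ bits. The identity of the current gate can be recovered from the child indices on the stack. Evaluating $\widehat\Gamma$ involves no recursive call, so all levels share one scratch area. The total is $O(T)$ bits. ∎

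In a bracket, two leaves can meet only at their lowest common ancestor. So $m(x,y)$ can be computed from two leaf labels, one threshold and two payoff queries. The table has length $2^{O(T)}$, so this takes $O(T)$ bits, as does looping over the brackets. Finally, a halting deterministic computation with $2^{O(T)}$ configurations takes $2^{O(T)}$ steps. This proves Theorem 2. ∎

## D Proof of the Memory Threshold

### D.1 Upper Bound

For $t=1,\dots,T=3b/\varepsilon^2$, draw and store
$$z_t\sim p_t\propto\exp\Big(\varepsilon\sum_{s<t}B(\cdot,z_s)\Big).$$
This is a product distribution on $\Theta\times\mathcal W$, so each draw takes two sampling queries. The memory is $O(bT)$.

Let $W_t=\sum_z\exp\big(\varepsilon\sum_{s\le t}B(z,z_s)\big)$. By skew-symmetry,
$$\mathbb E[W_t\mid z_1,\dots,z_{t-1}]=W_{t-1}\,\mathbb E_{z,z'\sim p_t}\cosh\big(\varepsilon B(z,z')\big)\le W_{t-1}e^{\varepsilon^2/2}.$$
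The empirical distribution of the $z_t$ therefore has expected gap at most
$$\frac{\log\mathbb EW_T}{\varepsilon T}\le\frac{2b\log2}{\varepsilon T}+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### D.2 Lower Bound

We hide a discriminator that has a small advantage against the useful generators. To detect it, a query must name $\Omega(b/\varepsilon^2)$ useful generators at once, and each name costs $\Omega(b)$ bits of memory.

**Step 1: The hard games.** Form $H\subseteq\Theta$ by including each generator independently with probability $N^{-1/2}$. Set $F^0(\theta,w)=1$ for $\theta\notin H$, and let all other entries be independent fair bits. Choose $w^\star\in\mathcal W$ uniformly and independently.

Define two more games by independently redrawing the entries $(\theta,w^\star)$ with $\theta\in H$:

- in $F^1$, they are Bernoulli with mean $1/2+4\varepsilon$;
- in $F^2$, they are fair bits.

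Suppose that an algorithm within the stated limits has accuracy $\varepsilon$. Let $\nu^i$ be the generator strategy that it outputs on $F^i$, and let $\operatorname{val}$ denote the value of a game. In any game, $F(\nu,w)-\operatorname{val}(F)\le\operatorname{gap}(\nu,\mu)$. Applying this to the expected output and averaging over games gives
$$\mathbb E\big[F^1(\nu^1,w^\star)-\operatorname{val}(F^1)\big]\le\varepsilon.\tag{4}$$
Fix the algorithm's random string so that (4) still holds. Each query is now a function of the step number and the state.

**Step 2: Small memory names few useful generators.** Put $k=\lfloor\log N/(256\varepsilon^2)\rfloor$. The memory assumption implies $S\le b(k+1)/8$.

Let $\mathcal G$ be the event that, for every step and every state, the corresponding query lists at most $k$ distinct members of $H$. This event depends only on $H$. A union bound over steps, states and $(k+1)$-subsets of the list gives
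$$\Pr[\mathcal G^c]\le N^{1/8}\,2^S\,\big(N^{1/8}N^{-1/2}\big)^{k+1}\le N^{1/8-(k+1)/4}\le N^{-1/8}.$$

**Step 3: Coupling the runs.** A sample from $\sigma(h)$ is obtained by maximizing $h$ plus independent standard Gumbel variables. Use fresh Gumbel variables at each step, and share them among the runs on $F^0$, $F^1$ and $F^2$. Call these runs 0, 1 and 2.

Say that a step *touches* a discriminator $w$ if $w$ appears in its query or is its answer. If two runs pose the same query and neither touches $w^\star$, they receive the same answer. This is immediate for payoff queries and for queries that return a generator. For a query that returns a discriminator, the scores agree away from $w^\star$, and both maximizers lie away from $w^\star$.

Each of $F^0$ and $F^2$ is independent of $w^\star$, and a run touches at most $N^{1/4}$ discriminators. Thus each of runs 0 and 2 touches $w^\star$ with probability at most $N^{-3/4}$.

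Let $E_t^i$ be the event that the $t$-th query *of run 0* asks for a discriminator, and would return $w^\star$ if answered from $F^i$. If neither run 0 nor run 2 touches $w^\star$, then these runs coincide and $E_t^2$ does not occur. Hence
$$\Pr[E_t^2]\le2N^{-3/4}.$$

**Step 4: Changing measure.** Condition on $H$, $F^0$, $w^\star$ and the Gumbel variables, and suppose that $\mathcal G$ holds. The $t$-th query of run 0 is then fixed. The indicators of $E_t^1$ and $E_t^2$ are the same function of at most $k$ redrawn bits, which are biased in the first case and fair in the second.

Under the fair law, the likelihood ratio of these bits has second moment at most
$$(1+64\varepsilon^2)^k\le N^{1/4}.$$
Apply the Cauchy–Schwarz inequality conditionally, and then Jensen's inequality. This gives
$$\Pr[E_t^1\cap\mathcal G]\le\big(N^{1/4}\Pr[E_t^2]\big)^{1/2}\le\sqrt2\,N^{-1/4}.$$

If runs 0 and 1 first receive different answers at step $t$, then either run 0 touches $w^\star$ or $E_t^1$ occurs. So they differ with probability at most
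$$N^{-3/4}+N^{-1/8}+N^{1/8}\cdot\sqrt2\,N^{-1/4}\le4N^{-1/8}.$$

Run 0 does not use the redrawn entries. Conditionally on that run and on $H$ and $w^\star$, every entry $F^1(\theta,w^\star)$ has mean at least $1/2+4\varepsilon$. Consequently,
$$\mathbb EF^1(\nu^1,w^\star)\ge\mathbb EF^1(\nu^0,w^\star)-4N^{-1/8}\ge\tfrac12+4\varepsilon-4N^{-1/8}.\tag{5}$$

**Step 5: The value is smaller.** Let $H_0=\{\theta\in H:F^1(\theta,w^\star)=0\}$. Since $\varepsilon\le1/16$, its size is binomial with mean at least $\sqrt N/4$. By Chernoff's bound, $|H_0|\ge\sqrt N/8$ except with probability $e^{-\sqrt N/32}$.

The uniform distribution on $H_0$ has payoff zero against $w^\star$. Given $H_0$ and $w^\star$, its payoff against any other discriminator is an average of $|H_0|$ independent fair bits. Hoeffding's inequality and a union bound give
$$\mathbb E\operatorname{val}(F^1)\le\tfrac12+\varepsilon+e^{-\sqrt N/32}+Ne^{-\varepsilon^2\sqrt N/4}.\tag{6}$$

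Since $\varepsilon\ge N^{-1/20}$, the three error terms in (5) and (6) sum to less than $\varepsilon$ for large $N$. The left side of (4) then exceeds $2\varepsilon$, a contradiction. This proves Theorem 3. ∎
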